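\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newcommand{\setn}{[n]}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Constructive Chernoff Bound with Polynomial Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constructive proof of Chernoff's bound by \citet{ik2010} has two
uses: it turns direct product theorems into threshold direct product
theorems, and it finds dependent variables when a sum is not
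concentrated. In both, the cost is exponential in $1/t$, where $t$ is
the deviation. We remove this loss, in each case under a condition
that we show cannot be dropped.

First, suppose that a game obeys an optimal direct product theorem with
polynomial overhead, and that this theorem also covers products of
(possibly different) games that run several copies and accept by a
monotone rule. Then threshold repetition obeys the Chernoff bound, up
to any fixed factor $1+\eta$, with polynomial overhead for every
threshold. This applies to three-message quantum arguments against
non-uniform provers with quantum advice.

Second, suppose that a sum of $n$ variables with values in $[0,1]$ has
tail probability $p$ where the Chernoff bound is $\alpha < p$. In
expected time $O(n/p)$, we find a subset whose product moment is too
large, with error probability at most $\alpha/p$. For some parameters,
this error is asymptotically optimal among all algorithms that use
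polynomially many samples. If negative values are allowed,
exponentially many samples in $1/t$ are necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The bound of \citet{chernoff1952} and \citet{hoeffding1963} needs much
less than independence. If $X_1, \dots, X_n$ take values in $[0,1]$ and
every product of $k$ of them has expectation at most $c^k$, then their
sum reaches $(c+t)n$ with probability at most $e^{-D(c+t\,\|\,c)n}$,
where $D$ is the binary relative entropy. Bounds of this kind go back to
\citet{sss1995} and \citet{ps1997}; see \citet{ssv2026} for recent
developments. \citet{ik2010} found a \emph{constructive} proof, which
\citet{ms2019} extended to real-valued variables: if the tail
probability exceeds $2\alpha$, for some
$\alpha \geq e^{-D(c+t\,\|\,c)n}$, then a product whose expectation is
too large can be found in time $\mathrm{poly}(\alpha^{-1/(ct)}, n)$.

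The main motivation for constructiveness is hardness amplification.
Suppose that efficient strategies win a game with probability at most
$c$. An optimal \emph{direct product theorem} says that they win all of
$k$ parallel copies with probability at most $c^k$, plus a negligible
term. A \emph{threshold} direct product theorem bounds the probability
of winning $(c+t)n$ out of $n$ copies, which is what one needs if honest
players may also fail. Following related work of \citet{unger2009} on XOR
lemmas, Impagliazzo and Kabanets derived theorems of the second kind
from theorems of the first kind. Their conversion is polynomial for
constant $c$ and $t$. If $t$ is inverse polynomial, however, it produces
an exponentially small advantage. This is swallowed by the negligible
term, which cannot be removed in general \citep{djmw2012}. Threshold
theorems for small gaps have instead been proved model by model, e.g., by
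\citet{ijk2009}, \citet{cl2010}, and \citet{hs2011} for classical
puzzles and arguments, by \citet{hk2025} for post-quantum arguments, and,
with tight bounds, by \citet{bhks2026} for post-quantum arguments that
are run under homomorphic encryption.

We ask whether the exponent $1/(ct)$ is necessary, in the conversion and
in the algorithm. Our main result, Theorem~\ref{thm:main}, is a generic
conversion whose loss is polynomial for all $c$ and $t$ and which gives
the Chernoff bound up to any fixed factor $1+\eta$. It requires a direct
product theorem with polynomial overhead that holds not only for the
given game, but also for certain monotone combinations of its copies.
Without such combinations, an exponential loss is unavoidable
(Remark~\ref{rem:necessary}). As an application, we show that the
parallel repetition argument of \citet{bqsy2024} yields the Chernoff
bound for three-message arguments with quantum verifiers and
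non-uniform quantum provers (Theorem~\ref{thm:quantum}).

For the algorithmic problem with $[0,1]$-valued variables, a single
sample from the tail suffices (Theorem~\ref{thm:alg}). If the tail
probability is $p$, the expected running time drops to $O(n/p)$. The
price is an error probability of $\alpha/p$, whereas the earlier
algorithms have error $o(1)$ already for $p > 2\alpha$. We prove that
there are parameters for which every algorithm with polynomially many
samples must pay this price (Theorem~\ref{thm:error}). We also prove
that the exponent $1/t$ returns as soon as the variables may be negative
(Theorem~\ref{thm:signed}).

\section{The Threshold Direct Product Theorem}
\label{sec:main}

We write $\setn := \{1, \dots, n\}$ and
$D(p\,\|\,q) := p\ln(p/q) + (1-p)\ln((1-p)/(1-q))$, with $0 \ln 0 = 0$.
Given random variables $X_1, \dots, X_n$, their sum is denoted by $X$.

Fix a game and a number $n$ of repetitions. We measure the size of a
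strategy in units that are large enough to simulate $n$ verifiers and to
evaluate the scores defined below. For $T \geq 1$ and $b \in \setn$, let
$\cS_T(b)$ be the set of distributions on $\{0,1\}^b$ that arise as the
verdicts of $b$ parallel copies against a strategy of size at most $T$.
We use only two properties of these sets:
\begin{itemize}
\item[(M1)] $\cS_T(b)$ grows with $T$ and is invariant under
permutations of the coordinates;
\item[(M2)] the one-dimensional marginals of a member of $\cS_T(b)$ lie
in $\cS_{2T}(1)$.
\end{itemize}
Any family of nonempty sets of distributions with (M1) and (M2) is
called a \emph{model}. For a nonempty $V \subseteq \setn$ and
$f \colon \{0,1\}^V \to [0,1]$, let $\omega_T(f)$ be the supremum of
$\IE[f]$ over $\cS_T(|V|)$. This is the value of the game that runs
$|V|$ copies and, on verdicts $x$, accepts with probability $f(x)$. The
value of a single copy, where $f(x) = x$, is denoted by $\omega_T$.

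A \emph{capped count} on $V$ is defined recursively as a function
$u = \min\{M, u_1 + \dots + u_k\}$, where the \emph{cap} $M \in [0,n]$ is
a multiple of $1/n$, and where $u_1, \dots, u_k$ are either the
coordinates $x_i$, $i \in V$, or capped counts on the parts of a
partition of $V$. A \emph{score} is a function $f = e^{h(u - M)}$, where
$h > 0$ and $u$ is a capped count with cap $M$. Scores are monotone and
take values in $[0,1]$. We say that a model has the \emph{direct product
property with exponent $C$} if
\begin{equation}\label{equ:dp}
\omega_T(f_1 \cdots f_k) \leq
\prod_{i=1}^k \omega_{(k/\eps)^C T}(f_i) + \eps,
\end{equation}
for all $T \geq 1$, all $\eps \in (0,1]$, and all scores
$f_1, \dots, f_k$ on pairwise disjoint subsets of $\setn$. For $k = 1$,
this follows from (M1).

\begin{theorem}\label{thm:main}
For every $C \geq 1$ and $\eta \in (0,1]$, there is a constant $A$ such
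that the following holds for every $n$ and every model that has the
direct product property with exponent $C$. Let $m \in \setn$,
$0 < c < m/n$, $T \geq 1$, and $e^{-D(m/n\,\|\,c)n} \leq \alpha < 1$. If
\[
\omega_{(2n/\alpha)^A T} \leq c,
\]
then every $(X_1, \dots, X_n)$ with a distribution in $\cS_T(n)$
satisfies
\[
\IP(X \geq m) \leq (1 + \eta)\,\alpha.
\]
\end{theorem}

\begin{remark}\label{rem:necessary}
It is not enough to assume \eqref{equ:dp} for the single coordinates
$f_i = x_i$. Let $c = 1/2$ and $\gamma = 1/2 + t \leq 3/4$, and set
$k_0 := \ln 2/\ln(2\gamma)$ and
$T_* := \gamma^{-k_0} = 2^{\Omega(1/t)}$. For $T \geq T_*$, let
$\cS_T(b)$ contain all distributions. For $T < T_*$, let it consist of
the uniform distribution and of the even mixture of the zero vector with
$\mathrm{Bernoulli}(\gamma)^{\otimes b}$. For $T < T_*$, we then have
$\omega_T = 1/2$ and $\omega_T(x_1 \cdots x_k) \leq 2^{-k} + 1/T_*$,
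since $\gamma^k/2 \leq 2^{-k}$ for $k \leq k_0$. Thus, \eqref{equ:dp}
holds for single coordinates with $C = 1$. Yet the mixture has
$\IP(X \geq \gamma n) \geq 1/4$ whenever $\gamma n$ is an integer.
\end{remark}

We first describe the idea of the proof, for constant $c$ and $\alpha$,
so that $m/n - c$ is of order $1/\sqrt{n}$. We would like to bound
$\IE[e^{hX}]$, with $h$ of order $1/\sqrt{n}$. The argument of
Impagliazzo and Kabanets amounts to applying \eqref{equ:dp} to the $n$
scores $e^{h(x_i - 1)}$. Their product is typically
$e^{-\Theta(\sqrt{n})}$, so $\eps$ must be that small. Now split the
coordinates at random into $B$ blocks. The count in a block deviates from
its mean by only about $\sqrt{n/B}$, so we may cap it slightly above the
mean. Up to logarithmic factors in the exponent, the score of a block is
then typically $e^{-1/\sqrt{B}}$, and we can afford to multiply a power
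of $B$ such scores. The result is a score for a larger block, which we
cap again. This gives a tree of depth $O(\log\log n)$. A level with $B$
blocks costs a factor $\mathrm{poly}(B)$, and since $B$ grows doubly
exponentially along the levels, the product of all these factors is
polynomial. A single level of blocks with a threshold in each was used by
\citet{juw2009}, and exponentially decaying acceptance rules appear in
the reduction of \citet{bin1997}.

We turn to the details. Set $\gamma := m/n$, $L := \ln(1/\alpha)$, and
$\delta := \eta/10$. Increasing $c$ preserves the hypothesis on the
value, so we may assume that $L = D(\gamma\,\|\,c)n$. We postpone the
case $m = n$ to the end, and we define
\[
h := \ln\frac{\gamma(1-c)}{c(1-\gamma)}, \qquad
w := 1 - c + ce^h, \qquad
\sigma^2 := n\gamma(1-\gamma), \qquad
\rho := h(1-\gamma).
\]
Then $w = (1-c)/(1-\gamma)$, and hence
\begin{equation}\label{equ:w}
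\ln w - h\gamma = -D(\gamma\,\|\,c).
\end{equation}
In this section, the constants in $O(\cdot)$ depend only on $\eta$. The
first lemma relates $h$ to the relative entropy.

\begin{lemma}\label{lem:entropy}
For all $0 < c < \gamma < 1$, we have
$D(\gamma\,\|\,c) \geq \gamma(1-\gamma)h^2/(2+h)$.
\end{lemma}

\begin{proof}
Let $\gamma_s := ce^s/(1 - c + ce^s)$ and
$v_s := \gamma_s(1 - \gamma_s)$, so that $\gamma_0 = c$ and
$\gamma_h = \gamma$. The derivative of $D(\gamma_s\,\|\,c)$ is $sv_s$,
and that of $\ln v_s$ is $1 - 2\gamma_s \leq 1$. Therefore,
\[
D(\gamma\,\|\,c) = \int_0^h s v_s \, ds
\geq v_h \int_0^h s e^{s-h} \, ds
= \gamma(1-\gamma)\big(h - 1 + e^{-h}\big),
\]
and the claim follows from $e^{-h} \geq (2-h)/(2+h)$.
\end{proof}

The lemma gives $h^2\sigma^2 \leq 3L$ if $h \leq 1$, and
$h\sigma^2 \leq 3L$ if $h \geq 1$. Moreover, $\sigma^2 \geq 1/2$,
$h\sigma^2 = \rho m$, and $\rho \leq h$. It follows that
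\begin{equation}\label{equ:param}
h\sigma = O(1 + L) \qquad \text{and} \qquad
\rho m \leq (1 + 2/\rho)L.
\end{equation}

Next, we build the tree. Let $K$ be the largest power of two that is at
most $\max\{2, \min\{n, 1/\rho\}\}$. Set $B_0 := 1$ and
$B_{j+1} := k_jB_j$, where $k_j$ is the largest power of two that is at
most $\min\{K, 2\sqrt{B_j}\}$. In particular, $B_j \geq 2^j$. Let
$J \geq 1$ be the first index with $B_J \geq \min\{n, m^2/\delta\}$. For
$0 \leq j \leq J$, the \emph{blocks} of level $j$ are the nonempty
residue classes of $\setn$ modulo $B_j$. The blocks of level $J$ are the
\emph{leaves}. A block of level $j < J$ has at most $2n/B_j$ elements,
and it is the union of at most $k_j$ blocks of level $j+1$, its
\emph{children}. For $j \geq 1$, we set
\[
\ell_j := \ln\big(B_j^2/\delta\big) \geq 1, \qquad
d_j := 2\sigma\sqrt{\ell_j/B_j} + 2(1-\gamma)\ell_j.
\]
The root receives the cap $M_{\setn} := m$, and each leaf $V$ receives
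the cap $M_V := 1$. For a block $V$ of level $1 \leq j < J$, let $M_V$ be
the largest multiple of $1/n$ that is at most
$\min\{|V|, \gamma|V| + d_j\}$. Since $1 - \gamma \leq d_J$, every block
$V$ of level $1 \leq j \leq J$ satisfies
\begin{equation}\label{equ:cap}
M_V \leq \gamma|V| + d_j.
\end{equation}
We define $u_V := \min\{1, \sum_{i \in V} x_i\}$ if $V$ is a leaf, and
$u_V := \min\{M_V, \sum_W u_W\}$ otherwise, where $W$ ranges over the
children of $V$. The score of $V$ is $f_V := e^{h(u_V - M_V)}$.

We will bound $\IE[e^{hu_{\setn}}]$ from both sides. For the lower
bound, we show that the caps rarely matter if the coordinates are in
random order.

\begin{lemma}\label{lem:lower}
Let $x \in \{0,1\}^n$ have at least $m$ ones, and let $x_\pi$ be a
uniformly random permutation of $x$. Then
$\IP\big(u_{\setn}(x_\pi) = m\big) \geq 1 - 2\delta$.
\end{lemma}

\begin{proof}
By monotonicity, we may assume that $x$ has exactly $m$ ones. It then
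suffices that no block $V$ receives more than $M_V$ ones.

If $B_J \geq n$, the leaves are singletons. Otherwise, two given ones
fall into the same leaf with probability at most
$(\lceil n/B_J \rceil - 1)/(n-1) \leq 1/B_J \leq \delta/m^2$. In both
cases, the cap of some leaf is exceeded with probability at most
$\delta$.

Now let $V$ have level $1 \leq j < J$ and $M_V < |V|$. Since
$1/n \leq 1 - \gamma$, we have
\[
M_V \geq \gamma|V| + 2\sigma\sqrt{\ell_j/B_j} + (1-\gamma)\ell_j.
\]
By Bernstein's inequality \citep[Theorem~2.10]{blm2013}, a sum of
independent centered variables that are at most $b$ and have total
variance $v$ exceeds $\sqrt{2v\ell} + b\ell/3$ with probability at most
$e^{-\ell}$. This is proved through the moment generating function, so it
also holds for sampling without replacement
\citep[Theorem~4]{hoeffding1963}. Here, $b = 1 - \gamma$ and
$v = |V|\gamma(1-\gamma) \leq 2\sigma^2/B_j$. Thus, the cap of $V$ is
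exceeded with probability at most $e^{-\ell_j} = \delta/B_j^2$. The sum
over all such blocks is at most $\delta\sum_{j \geq 1} 1/B_j \leq \delta$.
\end{proof}

For the upper bound, we apply \eqref{equ:dp} at every inner node. Set
$T_0 := T$ and, for $0 \leq j < J$,
\[
\eps_j := \frac{\delta}{B_j^2}
\exp\Big(-hk_jd_{j+1} - \frac{2L}{B_j}\Big), \qquad
T_{j+1} := (k_j/\eps_j)^C\,T_j.
\]
For a block $V$ of level $j$, let
$\Phi_V := e^{hM_V}\omega_{T_j}(f_V)$. This is the supremum of
$\IE[e^{hu_V}]$ over $\cS_{T_j}(|V|)$.

\begin{lemma}\label{lem:upper}
If $\omega_{2T_J} \leq c$, then $\Phi_{\setn} \leq e^{2\delta}w^n$.
\end{lemma}

\begin{proof}
For a leaf $V$, we have
$e^{hu_V} \leq 1 + (e^h - 1)\sum_{i \in V} x_i$, so (M2) gives
\[
\Phi_V \leq 1 + (e^h - 1)c\,|V| \leq w^{|V|}.
\]
For a block $V$ of level $j < J$, with $W$ ranging over its children, we
have
\begin{align*}
\Phi_V
&\leq e^{h\sum_W M_W}\,\omega_{T_j}\Big(\prod_W f_W\Big)
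&& \text{(since $\textstyle u_V \leq \sum_W u_W$)}\\
&\leq \prod_W \Phi_W + \eps_j\,e^{h\sum_W M_W}
&& \text{(by \eqref{equ:dp} and (M1))}\\
&\leq \prod_W \Phi_W + \eps_j\,w^{|V|}\,e^{L|V|/n + hk_jd_{j+1}}
&& \text{(by \eqref{equ:cap} and \eqref{equ:w})}\\
&\leq \prod_W \Phi_W + \frac{\delta}{B_j^2}\,w^{|V|}.
&& \text{($|V| \leq 2n/B_j$, choice of $\eps_j$)}
\end{align*}
Hence, the ratios $R_V := \max\{1, \Phi_V/w^{|V|}\}$ are $1$ at the
leaves and satisfy $R_V \leq (1 + \delta/B_j^2)\prod_W R_W$. Level
$j < J$ has $B_j$ blocks, so
$R_{\setn} \leq \exp\big(\delta\sum_{j \geq 0} 1/B_j\big) \leq e^{2\delta}$.
\end{proof}

It remains to see that the nested applications of \eqref{equ:dp} have
polynomial cost in total.

\begin{lemma}\label{lem:cost}
We have $\sum_{j < J} \ln(k_j/\eps_j) = O(1 + L + \ln n)$.
\end{lemma}

\begin{proof}
By the definitions of $\eps_j$ and $d_{j+1}$,
\[
\ln\frac{k_j}{\eps_j} \leq
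\frac{2L}{B_j} + 2h\sigma\sqrt{\frac{k_j\ell_{j+1}}{B_j}}
+ (1 + 2\rho K)\,\ell_{j+1}.
\]
The first terms sum to at most $4L$. Since $k_j \leq 2\sqrt{B_j}$ and
$\ell_{j+1} \leq \ln(4B_j^3/\delta)$, the square root is
$O(B_j^{-1/8})$. By \eqref{equ:param}, the second terms therefore sum to
$O(1 + L)$. We are left with $(1 + 2\rho K)\Lambda$, where
$\Lambda := \sum_{j=1}^J \ell_j$. Note that $\ell_j = O(\ln B_j)$ and
$B_J \leq Km^2/\delta$.

Suppose that $\rho \geq 1/2$. Then $K = 2$, so
$\Lambda = O(\ln^2(2m)) = O(m)$. By \eqref{equ:param}, we get
$(1 + 2\rho K)\Lambda = O(\rho m) = O(L)$.

Suppose that $\rho < 1/2$. Then $\rho K \leq 1$, so it suffices to bound
$\Lambda$. We have $n < 2K$ or $1/\rho < 2K$. In the first case
$m < 2K$, and in the second case \eqref{equ:param} gives $m = O(K^2L)$.
Thus, $\ln B_J = O(\ln K + \ln(2 + L))$. The indices $j$ with $k_j < K$
form an initial segment, and they satisfy $B_{j+1} \geq B_j^{3/2}$. Along
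this segment, $\ln B_{j+1}$ grows geometrically, so it contributes
$O(\ln B_J)$ to $\Lambda$. There are at most $\ln B_J/\ln K$ indices
$j < J$ with $k_j = K$, and each contributes $O(\ln B_J)$. Altogether,
\[
\Lambda = O\Big(\ln B_J + \frac{\ln^2 B_J}{\ln K}\Big)
= O\big(\ln K + \ln^2(2 + L)\big) = O(1 + L + \ln n),
\]
because $K \leq n$.
\end{proof}

We can now combine the three lemmas. By Lemma~\ref{lem:cost}, there is an
$A = A(C, \eta)$ with $2T_J \leq (2n/\alpha)^AT$, so
Lemma~\ref{lem:upper} applies. Let $\pi$ be a uniformly random
permutation, independent of $X_1, \dots, X_n$. Then
\begin{align*}
(1 - 2\delta)\,e^{hm}\,\IP(X \geq m)
&\leq \IE\big[e^{hu_{\setn}(X_{\pi(1)}, \dots, X_{\pi(n)})}\big]
&& \text{(Lemma~\ref{lem:lower})}\\
&\leq \Phi_{\setn} \leq e^{2\delta}w^n
&& \text{((M1) and Lemma~\ref{lem:upper})}\\
&= e^{2\delta}e^{hm}\alpha,
&& \text{(by \eqref{equ:w})}
\end{align*}
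and $e^{2\delta}/(1 - 2\delta) \leq 1/(1 - 4\delta) \leq 1 + \eta$.

Finally, let $m = n$, so that $\alpha = c^n$. We apply \eqref{equ:dp}
with $\eps = \eta\alpha$ to the scores $e^{h(x_i - 1)}$, $i \in \setn$,
for an arbitrary $h > 0$. If $A$ is large enough, this gives
$\IP(X \geq n) \leq (c + e^{-h})^n + \eta\alpha$, and we let
$h \to \infty$. The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
If $n$ is a power of two, all blocks of a level have the same size, and
\eqref{equ:dp} is needed only for identical scores.
\end{remark}

\section{Implications for Quantum Arguments}
\label{sec:quantum}

A \emph{three-message quantum verifier} consists of a unitary $Q$ and a
projector $P$, both given by circuits, on a message register $\mathsf{M}$
and a private register $\mathsf{W}$. A \emph{prover} consists of an
arbitrary state $|\psi\rangle$ and a circuit $U$, both on $\mathsf{M}$
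and a private register of its own. It is accepted with probability
$\|PUQ\,|\psi\rangle|0\rangle_{\mathsf{W}}\|^2$. Circuits may use
arbitrary two-qubit gates, and the size of a prover is the number of
gates in $U$. Thus, provers are non-uniform and have quantum advice. A
prover for several parallel copies acts jointly on all their message
registers. As usual, $\mathrm{negl}(\kappa)$ denotes a function of the
security parameter $\kappa$ that is $O(\kappa^{-d})$ for every $d$; it
may depend on the prover.

\begin{theorem}\label{thm:quantum}
Consider a family of three-message quantum verifiers of size polynomial
in $\kappa$ that accepts every polynomial-size prover with probability at
most $c + \mathrm{negl}(\kappa)$. Let $n \leq \mathrm{poly}(\kappa)$ and
$m \in \setn$, with $0 < c < m/n$; all three parameters may depend on
$\kappa$. Then, for every fixed $\eta \in (0,1]$, every polynomial-size
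prover wins at least $m$ out of $n$ parallel copies with probability at
most
\[
(1 + \eta)\,e^{-D(m/n\,\|\,c)n} + \mathrm{negl}(\kappa).
\]
\end{theorem}

The exponent is optimal: if a single copy can be won with probability
$c$, then independent play succeeds with probability at least
$e^{-D(m/n\,\|\,c)n}/(n+1)$. For classical puzzles, the bound can be
sharpened to the binomial tail \citep{hs2011}, but this is false for
quantum verifiers \citep{mw2012}. The case $m = n$, without the factor
$1 + \eta$, is the theorem of \citet{bqsy2024}. \citet{hk2025} treat
general thresholds for classical verifiers, with a weaker exponent; see
also the tight bounds of \citet{bhks2026} mentioned in the introduction.

To obtain a model, we note that running several copies and accepting
according to a score is again a three-message quantum verifier. Indeed, a
capped count has at most $n^2 + 1$ values and is computed by a reversible
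circuit of size $\mathrm{poly}(n)$, after which a fresh qubit is rotated
according to a table. Fix a polynomial $s_0$ in $n$ and the size of the
verifier that bounds the total size of any collection of such verifiers
on disjoint subsets of $\setn$, together with a circuit that tests their
private registers for zero. Let $\cS_T(b)$ be the set of verdict
distributions of provers of size at most $Ts_0$. Then (M1) follows by
relabeling wires, and (M2) by simulating the other verifiers.

We need the direct product theorem for distinct verifiers and with an
explicit overhead. The following proof is the non-uniform argument of
\citet{bqsy2024}, which we repeat to make these two points visible.

\begin{lemma}\label{lem:bqsy}
This model has the direct product property with an absolute exponent $C$.
\end{lemma}

\begin{proof}
We use uniform singular value amplification \citep[Theorem~17;
Theorem~30 in the full version]{gslw2019}. Let $U'$ be a unitary, let
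$\Pi$ and $\Pi'$ be projectors, and set $H := \Pi'U'\Pi$. Let
$\Gamma > 1$ and $\theta, \zeta \in (0, 1/2)$ satisfy
$\|H\| \leq (1 - \theta)/\Gamma$. Then there is a circuit
$\widetilde{U}$, with one extra qubit, such that
\begin{equation}\label{equ:qsvt}
\big\|(\langle +| \otimes \Pi')\,\widetilde{U}\,(|+\rangle \otimes \Pi)
- \Gamma H\big\| \leq \zeta.
\end{equation}
It consists of $O((\Gamma/\theta)\ln(\Gamma/\zeta))$ single-qubit gates,
uses of $U'$ and its inverse, and NOT gates controlled by $\Pi$ or
$\Pi'$.

Let $k \geq 2$, and let $(Q_i, P_i)$ be the verifier for the score $f_i$,
with private register $\mathsf{W}_i$. Consider a prover with a circuit
$U$ of size at most $Ts_0$ that is accepted by all $k$ verifiers with
probability $q$. We may assume that $q > \eps$. Let $\Pi_i$ project onto
$|0\rangle_{\mathsf{W}_i}$, and set
\[
N_i := P_1 \cdots P_i\,U\,Q_1 \cdots Q_k\,\Pi_1 \cdots \Pi_i, \qquad
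g_i := \|N_i\|.
\]
Then $1 = g_0 \geq g_1 \geq \dots \geq g_k \geq \sqrt{q}$. Fix
$i \in [k]$, and take
\[
\Pi := \prod_{l < i}\Pi_l, \quad
\Pi' := \prod_{l < i}P_l, \quad
U' := U\prod_{l \neq i}Q_l, \quad
\theta := \frac{\eps}{4k}, \quad
\zeta := \theta\sqrt{\eps}, \quad
\Gamma := \frac{1 - \theta}{g_{i-1}}.
\]
The operators $\Pi$, $\Pi'$, and $U'$ act trivially on $\mathsf{W}_i$.
Furthermore, $N_{i-1} = HQ_i$, so $\|H\| = g_{i-1}$.

Let $\phi$ be a unit vector with $\|N_i\phi\| = g_i$. It lies in the
range of $\Pi\,\Pi_i$. Hence, $\|P_iHQ_i\phi\| = g_i$, and $\phi$ is a
legal initial state for verifier $i$ and a prover who holds all the other
registers. If $\Gamma > 1$, this prover adds a qubit $|+\rangle$ and
applies $\widetilde{U}$. Since $\Pi'$ commutes with $P_i$ and $\Pi$
commutes with $Q_i$, it follows from \eqref{equ:qsvt} that the square
root of its acceptance probability is at least
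\[
\Gamma g_i - \zeta \geq (1 - 2\theta)\,g_i/g_{i-1}.
\]
If $\Gamma \leq 1$, the prover applies $U'$, and the square root is at
least $g_i \geq (1 - \theta)g_i/g_{i-1}$. In both cases, its size is
$O(k\eps^{-3/2}\ln(k/\eps)\,Ts_0)$, which is at most $(k/\eps)^CTs_0$ for
a suitable absolute $C$, since $k/\eps \geq 2$. The product of the $k$
acceptance probabilities is at least
$(1 - 2\theta)^{2k}g_k^2 \geq q - \eps$, which proves \eqref{equ:dp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
The function $F(y) := e^{-D(m/n\,\|\,y)n}$ is a polynomial of degree $n$
that maps $[0,1]$ into itself. By the Markov brothers' inequality, it is
$2n^2$-Lipschitz on $[0,1]$. Fix $d$ and a prover of polynomial size
$Ts_0$, and set $\alpha := F(c) + \kappa^{-d}$. We may assume that
$\alpha < 1 = F(m/n)$. The size $(2n/\alpha)^ATs_0$ is polynomial, so
$\omega_{(2n/\alpha)^AT} \leq c'$, for some
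$c' = c + \mathrm{negl}(\kappa)$ with $c' \geq c$. For large $\kappa$,
the Lipschitz bound gives $c' < m/n$ and $F(c') \leq \alpha$. By
Lemma~\ref{lem:bqsy} and Theorem~\ref{thm:main}, the prover succeeds with
probability at most $(1 + \eta)(F(c) + \kappa^{-d})$. Since $d$ was
arbitrary, the theorem follows.
\end{proof}

\section{The Linear-Time Algorithm and Its Limits}
\label{sec:alg}

We now consider the search problem of \citet[Theorem~3.1]{ms2019}. For
$S \subseteq \setn$, we write
$\mu(S) := \IE\big[\prod_{i \in S}X_i\big]$. The earlier algorithms try
random sets $S$ and estimate $\mu(S)$ by sampling. We never estimate
$\mu(S)$. Instead, we choose $S$ according to a sample from the tail,
which makes sets with a small product moment unlikely. This change of
measure is in the spirit of dependent random choice \citep{fs2011} and of
the planting trick \citep{aco2008}. We count arithmetic operations,
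elementary functions, and biased coin flips at unit cost.

\begin{theorem}\label{thm:alg}
Let $X_1, \dots, X_n$ be $[0,1]$-valued random variables, and let
$c_1, \dots, c_n \in [0,1]$ have average $c \in (0,1)$. Let
$0 < t < 1 - c$, let $e^{-D(c+t\,\|\,c)n} \leq \alpha < 1$, and suppose
that $p := \IP(X \geq (c+t)n) > 0$. Given $n, c, t, \alpha$ and access to
samples, a randomized algorithm can output a set $\cI \subseteq \setn$,
with $1/p$ samples and $O(n/p)$ time in expectation, such that for every
$\eps \geq 0$,
\[
\IP\Big(\mu(\cI) \leq \prod_{i \in \cI}c_i + \eps\Big)
\leq \frac{\alpha + \eps\,\alpha^{-3/t}}{p}.
\]
\end{theorem}

In particular, $\mu(\cI) > \prod_{i \in \cI}c_i$ with probability at
least $1 - \alpha/p$. With probability at least $1 - 2\alpha/p$, the
difference exceeds $\alpha^{4/t}$, compared to the earlier margin of
$\Omega(\alpha^{4/(ct)})$.

\begin{proof}
Set $\gamma := c + t$, and let $h$ be as in Section~\ref{sec:main}. Define
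\[
h_0 := \frac{h\ln(1/\alpha)}{D(\gamma\,\|\,c)n} \in (0, h].
\]
The algorithm draws samples until it finds an $x$ with
$\sum_i x_i \geq \gamma n$. Then it puts each $i \in \setn$ into $\cI$
independently with probability $1 - e^{-h_0x_i}$. For every
$S \subseteq \setn$,
\begin{align*}
\IP(\cI = S)
&= \IE\Big[e^{-h_0X}\prod_{i \in S}\big(e^{h_0X_i} - 1\big)
\,\Big\vert\, X \geq \gamma n\Big]
&& \text{(definition of $\cI$)}\\
&\leq e^{-h_0\gamma n}\big(e^{h_0} - 1\big)^{|S|}\,
\IE\Big[\prod_{i \in S}X_i \,\Big\vert\, X \geq \gamma n\Big]
&& \text{(convexity)}\\
&\leq e^{-h_0\gamma n}\big(e^{h_0} - 1\big)^{|S|}\,\mu(S)/p.
&& \text{(since $X_i \geq 0$)}
\end{align*}
We sum over the sets $S$ with $\mu(S) \leq \prod_{i \in S}c_i + \eps$.
By the distributive law and the inequality of arithmetic and geometric
means, the result is at most
\[
\frac{1}{p}\Big(e^{-h_0\gamma n}\big(1 - c + ce^{h_0}\big)^n
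+ \eps\,e^{h_0(1-\gamma)n}\Big).
\]
The function $s \mapsto \ln(1 - c + ce^s) - s\gamma$ is convex, vanishes
at $0$, and equals $-D(\gamma\,\|\,c)$ at $h$, by \eqref{equ:w}. Hence,
the first term in parentheses is at most $\alpha$. For the second term,
Lemma~\ref{lem:entropy} and $h \geq \ln(\gamma/c) \geq t/\gamma$ give
\[
\frac{h_0(1-\gamma)n}{\ln(1/\alpha)}
= \frac{h(1-\gamma)}{D(\gamma\,\|\,c)}
\leq \frac{1 + 2/h}{\gamma} \leq \frac{3}{t},
\]
as required.
\end{proof}

From now on, all $c_i$ are equal to $c$. We call $S$ a \emph{witness} if
$\mu(S) > c^{|S|}$, and we say that an algorithm \emph{fails} if it does
not output a witness. The empty set is never a witness. Our algorithm
does not check its answer, so its error cannot be reduced by repeating it
and keeping a correct output. The next theorem shows that this difficulty
is inherent, regardless of the running time.

\begin{theorem}\label{thm:error}
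Fix $\tau > 0$ and $p \in (e^{-\tau^2/2}, 1)$. There is a $\xi > 0$ such
that the following holds as $m \to \infty$. Let $2m \leq n \leq m^2$, and
set
\[
\gamma := \frac{m}{n}, \qquad
t := \tau\gamma\sqrt{\frac{1-\gamma}{m}}, \qquad
c := \gamma - t, \qquad
r := \Big\lceil\frac{\ln m}{\ln(1/\gamma)}\Big\rceil.
\]
Then $\alpha := e^{-D(\gamma\,\|\,c)n}$ tends to $e^{-\tau^2/2}$. For
every algorithm that draws $N \leq \gamma^{-\xi\sqrt{m}}$ samples, there
are Boolean variables with $\IP(X \geq m) = p$ on which it fails with
probability at least $(1 - o(1))(\alpha/p)^r$.
\end{theorem}

For $n = m^2$, we have $r = 1$. In this case, the error $\alpha/p$ of
Theorem~\ref{thm:alg} is asymptotically optimal even among algorithms
with $2^{n^{1/4}}$ samples. For $n = 2m$, the theorem says that an error
of $n^{-\omega(1)}$ requires $2^{\Omega(1/t)}$ samples. We leave open
whether error $o(1)$ is possible in polynomial time when $c$ is constant
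and $p/\alpha$ is bounded.

\begin{proof}
The implied constants depend on $\tau$ and $p$. Let
$v := (1-\gamma)/m$ and $\lambda := \ln(\gamma/c) = \tau\sqrt{v} + O(v)$.
A uniformly random $m$-subset of $\setn$ contains a given $s$-set with
probability
\[
q_s = \binom{m}{s}\Big/\binom{n}{s} \leq \gamma^s e^{-vs(s-1)/2},
\]
because $(m-i)/(n-i) \leq \gamma(1 - iv)$ for $0 \leq i < m$. Set
$\beta := \exp(-(\lambda + v/2)^2/(2v))$. Completing the square shows
that
\begin{equation}\label{equ:beta}
\beta q_s \leq c^s, \qquad \text{for all $s$}.
\end{equation}
By Taylor expansion, both $\alpha$ and $\beta$ are
$\exp(-\tau^2/2 + O(m^{-1/2}))$. Since $r = O(\ln m)$, we get
$\beta^r = (1 + o(1))\alpha^r$, and $\beta < p$ for large $m$. Let
$k := \lfloor \ln(1/p)/(2\lambda) \rfloor = \Theta(\sqrt{m})$, so that
$\sqrt{p}\,\gamma^s \leq c^s$ for $s \leq k$.

We choose the instance at random. Let $M$ be uniform among the
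$\Omega(k)$ powers of two in $[\gamma^{-k/2}, \gamma^{-k}]$, and let
$Z_1, \dots, Z_M$ be a list of independent uniform $m$-sets. A sample,
viewed as a subset of $\setn$, is empty with probability $1 - p$. With
probability $\beta$, it is a \emph{fresh} uniform $m$-set, and with
probability $p - \beta$, it is a uniformly chosen member of the list. If
$|S| = s \geq 1$ and $Y$ members of the list contain $S$, then
$\mu(S) = \beta q_s + (p - \beta)Y/M$. By \eqref{equ:beta} and the choice
of $k$, the set $S$ is not a witness if
\begin{equation}\label{equ:nonwitness}
Y = 0, \qquad \text{or} \qquad
s \leq k \ \text{ and } \ Y \leq M\gamma^s/\sqrt{p}.
\end{equation}

We modify the experiment by drawing from the list without replacement.
For small $\xi$, this changes probabilities by at most
$N^2\gamma^{k/2} = e^{-\Omega(\sqrt{m})}$. Now the nonempty samples are
independent uniform $m$-sets. Given the samples, each nonempty one is
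fresh with probability $\beta/p$, independently of the others and of $M$,
which is still uniform. The unseen members of the list remain independent
and uniform.

Let $s_1 := \lceil k/4 \rceil$. We have $n\gamma^{r+1} \leq 1$ and
$\gamma^{-(r+1)} \leq m^3$. Hence, for small $\xi$, the probability that
some $r + 1$ samples have $s_1$ elements in common is at most
\[
N^{r+1}\binom{n}{s_1}\gamma^{(r+1)s_1}
\leq \frac{m^{3\xi\sqrt{m}}}{s_1!} = e^{-\Omega(\sqrt{m})}.
\]
We condition on samples for which this does not happen, and on the coins
of the algorithm. This fixes the output $S$, which we may assume to have
size $s \geq 1$. Set $y := M\gamma^s$, and let $Y'$ be the number of
unseen members that contain $S$. Given $M$ and the set of fresh samples,
$Y'$ is binomial, with mean and variance at most $y$.

If $s < s_1$, then $y \geq \gamma^{-k/4}$, so $N = o(y)$ for small $\xi$.
Since $Y \leq N + Y'$, Chebyshev's inequality shows that
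\eqref{equ:nonwitness} holds with probability $1 - o(1)$.

If $s \geq s_1$, at most $r$ samples contain $S$. With probability at
least $(\beta/p)^r$, all of them are fresh. We condition on this event,
so that $Y = Y'$. If $y \leq 1$, then $\IP(Y \neq 0 \mid M) \leq y$. If
$y > 1$, then $s < k$, and
$\IP(Y > y/\sqrt{p} \mid M) = O(1/y)$ by Chebyshev's inequality. As $M$
ranges over powers of two, the values $\min\{y, 1/y\}$ sum to $O(1)$.
Thus, \eqref{equ:nonwitness} holds with conditional probability
$1 - O(1/k)$.

On average over the instance, the algorithm therefore fails with
probability at least $(1 - o(1))(\beta/p)^r - e^{-\Omega(\sqrt{m})}$.
Since $(\beta/p)^r \geq m^{-O(1)}$, the theorem follows.
\end{proof}

\begin{remark}
The same calculation shows that $1 + \eta$ cannot be replaced by a
constant less than $1$ in Theorem~\ref{thm:main}. For all $T$, let
$\cS_T(b)$ consist of the distributions without a witness. By linear
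programming duality, $\omega_T(f)$ is the least value at $(c, \dots, c)$
of a multilinear polynomial with nonnegative coefficients that dominates
$f$. Multiplying such polynomials gives \eqref{equ:dp}, even without the
additive term. By \eqref{equ:beta}, this model contains the distribution
that is a uniform $m$-set with probability $\beta = (1 + o(1))\alpha$ and
empty otherwise; compare \citet{ll2014}.
\end{remark}

The concentration bound of \citet[Theorem~2.1]{ms2019} also covers
variables with values in $[-a, 1]$, so witnesses exist for them as well
when $n$ is large. The last theorem shows that they are much harder to
find, however small the constant $a > 0$ is.

\begin{theorem}\label{thm:signed}
Fix $a \in (0,1]$ and $c \in (0,1)$. There is a $\xi > 0$ such that the
following holds as $t \to 0$, uniformly in $n$ and in $p \in (0, 1/4]$.
For every algorithm that draws at most $p^{-\xi/t}$ samples, there are
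$[-a,1]$-valued variables with $\IP(X \geq (c+t)n) \geq p$ on which it
fails with probability at least $1/2 - o(1)$.
\end{theorem}

\begin{proof}
We may assume that $\gamma := c + t \leq \gamma_0 := (1+c)/2$. Define the
real number $k \geq (c/t)\ln(1/p)$ by $p\gamma^k = c^k$, and set
$\zeta := p\gamma^{k/2} = \sqrt{p}\,c^{k/2}$. Fix $\theta \in (0, 1/4]$
with $a^{2\theta} \geq \sqrt{\gamma_0}$. We choose a hidden vector $Z$
whose entries are independently $-a$ with probability $\theta$, and $1$
otherwise. A sample is $(\gamma, \dots, \gamma)$ with probability $p$, it
is $Z$ with probability $\zeta$, and it is zero otherwise. If
$|S| = s \geq 1$ and $Z$ has $Y$ negative entries in $S$, then
\[
\mu(S) = p\gamma^s + \zeta(-a)^Y.
\]
For $s \leq k/2$, both terms are at most $\sqrt{p}\,c^s \leq c^s/2$, so
$S$ is not a witness. For $s > k/2$, suppose that $Y$ is odd and
$Y \leq 2\theta s$. Then $\mu(S) \leq p\gamma^s - p\gamma^{(k+s)/2}$.
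This is at most $c^s$ if $s \leq k$, and at most $0$ if $s \geq k$, so
again $S$ is not a witness.

For $\xi < (c/2)\ln(1/\gamma_0)$, the algorithm draws $Z$ with
probability at most $p^{-\xi/t}\zeta = o(1)$. Up to this error, we may
replace $Z$ by zero in the samples, which makes the output independent of
$Z$. Given the output, $Y$ is then binomial with parameters $s$ and
$\theta$. If $s > k/2$, it is odd and at most $2\theta s$ with
probability $1/2 - o(1)$, since $k \to \infty$. Averaging over $Z$ gives
the theorem.
\end{proof}

\end{document}
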